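# Asymptotic Effect of Unlabeled Data on Bayes Classification in Singular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative classifiers can learn from both labeled and unlabeled data. When the model is correct and regular, unlabeled data never increase the leading term of the classification error, so observed degradation is usually attributed to a wrong model. Many generative classifiers are singular, however, and their semi-supervised learning curves have not been known. This paper derives the curves of the Bayes method for analytic models with bounded likelihood ratios. With $m$ labeled and $m^\gamma$ unlabeled data, $m$ times the error converges to a step function of $\gamma$, apart from finitely many values of $\gamma$. Every nonnegative rational step function occurs. For exponentially many unlabeled data, we find a sharp threshold for consistency. We also give a necessary and sufficient condition for consistency uniformly in the number of unlabeled data. The results are applied to a correctly specified classifier with two Gaussian components per class. There, additional unlabeled data can increase the error by a power of $m$, and they can make the classifier inconsistent even under the uniform prior.

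## 1 Introduction

Semi-supervised learning combines a small labeled sample with a large unlabeled one. A generative model of the feature and the label uses both samples in a single likelihood. A standard choice assigns a mixture of several components to each class [5, 11].

The effect of unlabeled data is well understood in regular models [2, 4, 16, 18, 19]. Let $I_{XY}$ and $I_X$ be the Fisher information matrices of a labeled and an unlabeled observation. With $m$ labeled and $n$ unlabeled data, the local analysis gives the excess logarithmic loss

$$
\tfrac12\,\mathrm{Tr}\big[(I_{XY}-I_X)(mI_{XY}+nI_X)^{-1}\big],
$$

which is nonincreasing in $n$. Degradation by unlabeled data has therefore been explained by misspecification [3, 17].

This formula is unavailable at a singularity. A class may have more components than it needs, or two classes may share a cluster. Watanabe's theory gives the Bayes learning curve of such models for a single sample [13]. To our knowledge, two questions have remained open for samples of different orders of size. What is the learning curve? Does a correct model still guarantee that unlabeled data are asymptotically harmless? Table 1 shows the position of these questions.

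**Table 1.** Asymptotic learning curves of correctly specified models

| Data | Regular case | Singular case |
|---|---|---|
| One sample | Classical theory | [13] |
| Labeled and unlabeled samples | [2, 4, 16, 18, 19] | This paper |

We obtain the following results for the Bayes method:

1. For $n=m^{\gamma+o(1)}$, the error is $\alpha(\gamma)/m+o(1/m)$ for all but finitely many $\gamma>1$. Linear programs determine the step function $\alpha$, and we characterize the functions that can occur.
2. For $\ln n/m\to\kappa$, we determine the limit of the error and the threshold of $\kappa$ for consistency. We also characterize consistency uniformly in $n$.
3. The answer to the second question is negative. In a correct Gaussian mixture classifier, unlabeled data can worsen the order of the error or prevent its convergence to zero.

Section 2 defines the classifier and its error. Section 3 gives the conditions and recalls known facts on a single sample. Section 4 states the theorems, Section 5 interprets them, and Section 6 concludes. The appendices contain the proofs.

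## 2 The Singular Case and Accuracy of Semi-Supervised Classification

### 2.1 Generative Models and Singularities

Let $p(x,y|w)$ be a model of a feature $x$ and a label $y$ with finitely many values. The parameter $w\in W\subset\mathbb R^d$ has a prior density $\varphi$, and $\Phi(\cdot)$ denotes prior probability. The true density is $q(x,y)$. An integral over $(x,y)$ includes the sum over $y$. Define

$$
H_{XY}(w)=\int q(x,y)\ln\frac{q(x,y)}{p(x,y|w)},\qquad
H_X(w)=\int q(x)\ln\frac{q(x)}{p(x|w)},
$$

and let $W_{XY}$ and $W_X$ be their zero sets. We have $H_X\le H_{XY}$, so $W_{XY}\subset W_X$. The model is *correct* if $W_{XY}\neq\emptyset$.

**Example 1.** Let $N(x|b)$ be the normal density with $b=(\mu,\sigma^2)$. For $y=1,2$, put

$$
P(x,y|w)=\pi_y\{a_yN(x|b_{y1})+(1-a_y)N(x|b_{y2})\},\qquad \pi_2=1-\pi_1 .
$$

The feature is recorded only in a bounded interval $I$, which can be arbitrarily long. The learning model $p(x,y|w)$ is the normalized restriction of $P$ to $x\in I$.

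The class ratio $\pi_1$ ranges over $[\pi_0,1-\pi_0]$ with $0<\pi_0<1/2$. Each $b_{yj}$ ranges over a compact rectangle with $\sigma^2>0$. These parameters have a smooth positive prior. Independently, each $a_y$ has the symmetric Dirichlet prior proportional to $\{a_y(1-a_y)\}^{\eta-1}$.

**Example 2.** In Example 1, let the true model have $b_{y1}=b_1^*$ and $b_{y2}=b_2^*$ for both classes, where $b_1^*\ne b_2^*$ are interior points. Assume that $\pi_1^*$ and the cluster mass $\pi_1^*a_1^*+\pi_2^*a_2^*$ lie in $(\pi_0,1-\pi_0)$. We consider two cases.

- *Pure clusters:* $a_1^*=1$ and $a_2^*=0$. Each class is one Gaussian, so it has one spare component.
- *Mixed clusters:* $0<a_1^*,a_2^*<1$. Both classes appear in both clusters, and every component is needed.

In either case, the unlabeled data consist of two clusters and are fitted by four components.

### 2.2 The Bayes Classifier and its Error Function

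We observe $m$ labeled data $(x_i,y_i)$ and $n$ unlabeled data $x'_i$, all independently generated by $q$. The log likelihood ratio is $L=L_{XY}+L_X$, where

$$
L_{XY}(w)=\sum_{i=1}^m\ln\frac{p(x_i,y_i|w)}{q(x_i,y_i)},\qquad
L_X(w)=\sum_{i=1}^n\ln\frac{p(x'_i|w)}{q(x'_i)} .
$$

Put $Z=\int e^L\varphi\,dw$. The posterior average is $\langle f\rangle=Z^{-1}\int fe^L\varphi\,dw$. We write $\langle f\rangle_{m,n}$ when the sample sizes matter. The average free energy is $F(m,n)=-E[\ln Z]$, where $E$ averages over the data.

The Bayes classifier and its error are

$$
\bar p(y|x)=\frac{\langle p(x,y|w)\rangle}{\langle p(x|w)\rangle},\qquad
G(m,n)=E\int q(x,y)\ln\frac{q(y|x)}{\bar p(y|x)} .
$$

Let $G_{XY}$ and $G_X$ be the average Kullback-Leibler errors of $\langle p(x,y|w)\rangle$ and $\langle p(x|w)\rangle$. Then $G=G_{XY}-G_X$.

## 3 Conditions and Convergence of the Posterior for Unlabeled Data

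### 3.1 Conditions on the Model and the Prior

The following conditions are assumed throughout.

**(A1)** The set $W=\{\psi_1\ge0,\dots,\psi_r\ge0\}$ is compact and is the closure of $\{\psi_1>0,\dots,\psi_r>0\}$, where the $\psi_j$ are analytic. The prior density is $\varphi=\varphi_0\prod_j\psi_j^{\eta_j-1}$, where $\varphi_0$ is smooth and positive.

**(A2)** The model is correct, its densities have the same support as $q$, and $W_X$ has no interior point. The ratio $p(x,y|w)/q(x,y)$ extends holomorphically to a fixed complex neighborhood of $W$. Uniformly in $(x,y)$, it is bounded on that neighborhood and bounded away from zero on $W$.

Neither identifiability nor a positive definite Fisher matrix is required. Examples 1 and 2 satisfy both conditions.

### 3.2 Local Learning Coefficients and the Effective Area

We use the following consequences of resolution of singularities [10, 13]. Every $w\in W_X$ has a local learning coefficient $\lambda(w)>0$ and an integer multiplicity $\theta(w)\ge1$. For every sufficiently small neighborhood $\mathcal N$ of $w$,

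$$
\Phi(\mathcal N\cap\{nH_X\le1\})\asymp\int_{\mathcal N}e^{-nH_X/2}\varphi
\asymp r_n(w):=\frac{\{\ln(n+2)\}^{\theta(w)-1}}{(n+2)^{\lambda(w)}} .\tag{1}
$$

Here $\asymp$ means equality up to positive constant factors. The pair $(\lambda,\theta)$ takes finitely many values. Moreover, $r_n(w')=O(r_n(w))$ for $w'\in W_X$ near $w$. In particular, $\lambda$ is lower semicontinuous.

Let $W_e$ be the compact set of points of $W_X$ at which $r_n(w)$ has the largest order. The posterior of the unlabeled data concentrates around $W_e$. We call it the *effective area*, adapting the term of Yamazaki [15]. That paper compared the free energies associated with $H_{XY}$ and $H_X$ and showed that their posteriors can converge to different areas. Theorem 6 uses this comparison.

## 4 Asymptotic Analysis of the Classification Error

### 4.1 Polynomially Many Unlabeled Data

The two samples constrain the parameter at different scales. We therefore replace the learning coefficient with a function of two variables. For $s>0$ and $t\ge0$, put

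$$
\Lambda(s,t)=-\lim_{\tau\to\infty}\frac1\tau\ln\Phi\{H_{XY}\le e^{-\tau s},\ H_X\le e^{-\tau t}\}.\tag{2}
$$

**Theorem 3.** *The limit (2) exists. It is continuous, nondecreasing, homogeneous of degree one, and piecewise linear with finitely many pieces. If $m\to\infty$ and $\ln(n+1)=O(\ln m)$, then*

$$
F(m,n)=\Lambda(\ln m,\ln(n+1))+O(\ln\ln m).
$$

Appendix A gives the proof and expresses $\Lambda$ as the minimum of finitely many linear programs. Related polyhedral invariants of several functions are known in algebraic geometry [9].

The error is an increment of $F$ and is much smaller than the remainder in Theorem 3. It therefore needs a separate argument. Define the nonnegative step function

$$
\alpha(\gamma)=\frac{\partial\Lambda}{\partial s}(1,\gamma).
$$

**Theorem 4.** *For all but finitely many $\gamma>1$, if $m\to\infty$ and $n=m^{\gamma+o(1)}$, then*

$$
G(m,n)=\frac{\alpha(\gamma)}m+o\Big(\frac1m\Big).
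$$

*Without unlabeled data, $G(m,0)\le G_{XY}(m,0)=\{\Lambda(1,1)+o(1)\}/m$.*

This theorem is also proved in Appendix A. Its last formula is the known learning curve for one sample [13].

The regular theory suggests that $\alpha$ should be nonincreasing. In fact, its shape is unrestricted.

**Theorem 5.** *If the $\eta_j$ are rational, the values and jump points of $\alpha$ are rational. Conversely, take any nonnegative step function on $(1,\infty)$ with finitely many steps, rational values and rational jump points. Away from its jump points, it equals $\alpha$ for some polynomial model on a finite sample space with the uniform prior on a cube.*

Appendix C gives the construction.

### 4.2 Exponentially Many Unlabeled Data

Put $\lambda_0=\min_{W_{XY}}\lambda$, and define

$$
J(\kappa)=\min_{w\in W_X}\{H_{XY}(w)+\kappa\lambda(w)\},\qquad
\kappa_c=\inf_{w\in W_X:\ \lambda(w)<\lambda_0}\frac{H_{XY}(w)}{\lambda_0-\lambda(w)} .
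$$

The function $J$ is concave and piecewise linear. The set $\{\lambda<\lambda_0\}$ is compact and disjoint from $W_{XY}$, so $\kappa_c>0$. If the set is empty, $\kappa_c=\infty$.

**Theorem 6.**

*(i) Let $m\to\infty$ and $\ln(n+1)/m\to\kappa<\infty$. Then $G(m,n)\to0$ if $\kappa<\kappa_c$, and $\liminf G(m,n)>0$ if $\kappa>\kappa_c$. At every $\kappa>0$ where $J$ is differentiable,*

$$
G(m,n)\to J(\kappa)-\kappa J'(\kappa).
$$

*(ii) The uniform consistency $\lim_{m\to\infty}\sup_nG(m,n)=0$ holds if and only if $W_{XY}\cap W_e\ne\emptyset$.*

The proof closes Appendix A.

### 4.3 Asymptotic Error of the Gaussian Mixture Classifier

Both kinds of degradation occur in Examples 1 and 2.

**Theorem 7.** *For pure clusters, let $\eta>1$ and $\gamma_0=4\eta-3$.*

*(i) For $t\ge s>0$,*

$$
\Lambda(s,t)=\min\Big\{\frac72t,\ \frac{27}8t+\frac{\gamma_0}8s\Big\}.
$$

*Hence $\alpha(\gamma)=0$ for $1<\gamma<\gamma_0$, and $\alpha(\gamma)=\gamma_0/8$ for $\gamma>\gamma_0$.*

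*(ii) If $n=m^{\gamma+o(1)}$ with $1<\gamma<\gamma_0$, then*

$$
G(m,n)\le m^{-\min\{\gamma,\ 1+(\gamma_0-\gamma)/8\}+o(1)} .
$$

*For mixed clusters, let $\eta>0$ be arbitrary.*

*(iii) The threshold $\kappa_c$ is finite. Thus the Bayes classifier is inconsistent when $\ln n/m\to\kappa\in(\kappa_c,\infty)$.*

Appendix B contains the calculation.

By (ii), the error is at most $m^{-(4\eta+5)/9+o(1)}$ at $\gamma=(4\eta+5)/9$. By (i) and Theorem 4, more unlabeled data bring it back to order $1/m$. For $\eta=2$, for example, it falls to at most $m^{-13/9+o(1)}$ and then returns to $5/(8m)$. For $\eta>31/4$, the coefficient $\gamma_0/8$ exceeds $\Lambda(1,1)=7/2$. The classifier is then worse than the one that discards all unlabeled data.

## 5 Discussion

### 5.1 Movement of a Component to the Other Class

The unlabeled data are fitted equally well by two components on each cluster, or by three on one cluster and one on the other. At accuracy $n^{-1/2}$, these arrangements have prior masses of about $n^{-7/2}$ and $n^{-27/8}$, respectively. The unlabeled data thus favor the second arrangement by a factor of about $n^{1/8}$.

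For pure clusters, the second arrangement places a component on the cluster of the wrong class. The labels restrict its weight to order $m^{-1/2}$, which costs a factor $m^{-\gamma_0/8}$. The two factors balance at $n=m^{\gamma_0}$. Beyond this point the component moves, and its weight must be estimated from the labels alone. This produces the error of order $1/m$.

For mixed clusters, the second arrangement removes one class from a cluster. The labels penalize this by a factor $e^{-cm}$, which exponentially many unlabeled data overcome.

### 5.2 Range of the Results

If the true parameter is drawn from the prior, more data cannot increase the average error. Our results concern a fixed true distribution, so they are compatible with this fact. The distributions in Example 2 have prior probability zero, but they describe the ordinary situation in which the model has more components than the data have clusters.

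Three limitations should be noted. Condition (A2) excludes unbounded likelihood ratios, which is why Example 1 uses a bounded interval. Theorem 4 excludes finitely many values of $\gamma$. Where $\alpha(\gamma)=0$, it shows that the error is $o(1/m)$ without determining its exact order.

## 6 Conclusions

We derived the semi-supervised learning curve of the Bayes classifier in singular models. For polynomially many unlabeled data, the coefficient of $1/m$ is a partial derivative of the function $\Lambda$. For exponentially many, the limit of the error is determined by a balance between the labeled divergence and the local learning coefficient. Correctness of the model does not make unlabeled data harmless. Consistency holds uniformly in their number exactly when their effective area contains a true parameter of the labeled data.

## Appendix A

This appendix proves Theorems 3, 4 and 6. The letters $c$ and $C$ denote positive constants independent of $m$ and $n$.

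### Common Coordinates for the Two Divergences

Put $g_{XY}=p(x,y|w)/q(x,y)-1$ and $g_X=p(x|w)/q(x)-1$. Both have mean zero under $q$ and take values in a compact subset of $(-1,\infty)$. Hence $H_{XY}\asymp\int qg_{XY}^2$ and $H_X\asymp\int qg_X^2$.

We use simultaneous resolution of singularities [1, 6, 13]. Given finitely many nonzero analytic functions, there is locally a proper analytic map from a manifold that is an isomorphism off their zero sets. In its local coordinates, each function and the Jacobian is a monomial times a nonvanishing function.

Apply this to $\int qg_{XY}^2$, $\int qg_X^2$ and the $\psi_j$, and divide small coordinate cubes into orthants. We obtain finitely many charts $w_U:[0,1]^d\to W$ that cover $W$ and are injective on the open cube. In each chart,

$$
H_{XY}\asymp u^{2k},\qquad H_X\asymp u^{2l},\qquad \varphi\,dw\asymp u^{h-1}du .
$$

The multi-indices depend on $U$. They satisfy $k\le l$, since $H_X\le H_{XY}$, and $h_i>0$, since the prior is integrable. A partition of unity gives

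$$
\int f\varphi\,dw=\sum_U\int f(w_U(u))\chi_U(u)u^{h-1}du,\tag{3}
$$

where $\chi_U\ge0$ is smooth and vanishes whenever some $u_i=1$. For $f\ge0$, injectivity shows that removing $\chi_U$ changes the sum by at most a constant factor.

As in the standard form of [13, Chapter 6], we can divide by the monomials:

$$
g_{XY}=u^kA_{XY},\qquad g_X=u^lA_X .\tag{4}
$$

Indeed, the $L^2(q)$ norm of $g_{XY}$ is $O(u^k)$, so its Taylor coefficients at monomials not divisible by $u^k$ vanish almost surely. The same applies to $g_X$. By (A2) and Cauchy's estimates, the functions $A$ and their derivatives of any fixed order are uniformly bounded. They have mean zero under $q$. In particular, $|g_{XY}|\le C\sqrt{H_{XY}}$.

For either sample, the functions

$$
A\,\frac{\ln(1+g)}g,\qquad \frac A{1+g},\qquad \frac{\partial_iA}{1+g}\tag{5}
$$

are uniformly bounded and Lipschitz in $u$. The suprema of their normalized empirical processes have bounded means by the entropy bound [12]. They have Gaussian tails by the bounded-difference inequality. Let $\Xi\ge1$ be a sufficiently large constant times one plus the sum of these suprema. Then $\Pr(\Xi>\tau)\le Ce^{-c\tau^2}$ uniformly in $m$ and $n$. With $R=mH_{XY}+nH_X$,

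$$
|L_{XY}+mH_{XY}|\le\Xi\sqrt{mH_{XY}},\quad
|L_X+nH_X|\le\Xi\sqrt{nH_X},\quad
|L+R|\le\Xi\sqrt R .\tag{6}
$$

Writing $V=\Phi\{R\le1\}$, we obtain

$$
e^L\le e^{\Xi^2/2-R/2},\qquad Z\ge Ve^{-1-\Xi}.\tag{7}
$$

### Proof of Theorem 3

Put $v_i=-\ln u_i$. For a chart with $k\ne0$, define

$$
\mathcal P_U(s,t)=\{v\ge0:\ 2k\cdot v\ge s,\ 2l\cdot v\ge t\},
$$

$$
\nu_U(s,t)=\int_{\mathcal P_U(s,t)}e^{-h\cdot v}dv,\qquad
\Lambda_U(s,t)=\min_{v\in\mathcal P_U(s,t)}h\cdot v .
$$

At least one such chart exists because the model is correct. The polyhedron contains a unit cube based at a minimizer, and it is contained in $\{h\cdot v\ge\Lambda_U\}$. Therefore

$$
ce^{-\Lambda_U}\le\nu_U\le C(1+\Lambda_U)^{d-1}e^{-\Lambda_U}.\tag{8}
$$

Choose $i$ with $l_i\ge k_i\ge1$. For $\tau\ge0$, increasing $v_i$ by $\tau/2$ maps $\mathcal P_U(s-\tau,t-\tau)$ into $\mathcal P_U(s,t)$. This gives

$$
\nu_U(s-\tau,t-\tau)\le e^{C\tau}\nu_U(s,t),\qquad
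\Lambda_U(s-\tau,t-\tau)\ge\Lambda_U(s,t)-C\tau .\tag{9}
$$

In a chart with $k=0$, the divergence $H_{XY}$ is bounded below. Such charts do not contribute to (2). By (8) and (9), the limit exists and

$$
\Lambda(s,t)=\min_{U:\,k\ne0}\Lambda_U(s,t).\tag{10}
$$

Each $\Lambda_U$ is the value of a feasible linear program with right-hand side $(s,t)$. The stated properties of $\Lambda$ follow.

From now on, let $s=\ln m$ and $t=\ln(n+1)=O(s)$. By (9), $V\asymp\sum_U\nu_U(s,t)$. Summing (9) over the sets $\{2^j<R\le2^{j+1}\}$ shows that a chart with $k\ne0$ contributes $O(\nu_U)$ to $\int e^{-cR}\varphi$, for every fixed $c>0$. The contribution of a chart with $k=0$ is exponentially small in $m$. Thus

$$
\int e^{-cR}\varphi\,dw\le CV.\tag{11}
$$

Equations (7) and (11) give $F=-\ln V+O(1)$, and (8) completes the proof. **(End of Proof)**

The same two equations give bounds that we use below:

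$$
\langle\mathbf 1\{R>\tau\}\rangle\le Ce^{2\Xi^2-\tau/4},\qquad
\langle R^j\rangle\le C_j\Xi^{2j}\quad(j>0).\tag{12}
$$

### Proof of Theorem 4

We combine a leave-one-out identity with integration by parts. Both devices appear in the theory for one sample [13, 14]. Here the direction of integration must rescale the labeled divergence while having a negligible effect on the unlabeled likelihood. The linear program supplies this direction.

**Step 1: an exact identity.** Define

$$
S(w)=\sum_{i=1}^m\frac{g_{XY}(x_i,y_i,w)}{1+g_{XY}(x_i,y_i,w)},\qquad \bar g=\langle g_{XY}\rangle_{m,n}.
$$

One more labeled observation multiplies the posterior by $(1+g_{XY})/(1+\bar g)$, evaluated at that observation. Exchangeability and $\int q\bar g=0$ therefore give

$$
\frac{E\langle S\rangle_{m+1,n}}{m+1}=E\int\frac{q\bar g}{1+\bar g}=-E\int\frac{q\bar g^2}{1+\bar g},
$$

where $S$ on the left has $m+1$ terms. Also, $G_{XY}=E\int q\{\bar g-\ln(1+\bar g)\}$. By (4) and (12), $E\int q|\bar g|^3=O(m^{-3/2})$. Hence

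$$
G_{XY}(m,n)=-\frac{E\langle S\rangle_{m+1,n}}{2(m+1)}+O(m^{-3/2}).
$$

Jensen's inequality and (12) give $G_X\le E\langle H_X\rangle=O(1/n)=o(1/m)$. It remains to prove $E\langle S\rangle\to-2\alpha(\gamma)$.

**Step 2: the direction.** A basis of a linear program defines a vertex that is linear in $(s,t)$. The basis is feasible and optimal on a polyhedral cone. Finitely many rays therefore divide the quadrant into open sectors with two properties. First, every chart with $k\ne0$ has a minimizer of the form

$$
v^*=sv^{(1)}+tv^{(2)}
$$

throughout the sector. Second, either $\Lambda_U=\Lambda$ throughout the sector or $\Lambda_U>\Lambda$ throughout it.

Let $(1,\gamma)$ lie in an open sector. Call a chart *dominant* if $\Lambda_U=\Lambda$ there. For a dominant chart, $h\cdot v^{(1)}=\alpha(\gamma)$. Put $D=2\sum_iv^{(1)}_iu_i\partial_i$. Integration by parts has no boundary terms and gives

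$$
\int D(\chi_Ue^L)u^{h-1}du=-2\alpha(\gamma)\int\chi_Ue^Lu^{h-1}du.\tag{13}
$$

**Step 3: the derivative of the likelihood.** Let $S'$ be the analogue of $S$ for the unlabeled sample. By (4),

$$
DL=(2k\cdot v^{(1)})S+(2l\cdot v^{(1)})S'+2\sum_iv_i^{(1)}u_iT_i,
$$

$$
T_i=\sum_{\text{labeled}}\frac{u^k\partial_iA_{XY}}{1+g_{XY}}+\sum_{\text{unlabeled}}\frac{u^l\partial_iA_X}{1+g_X}.
$$

If $B$ is bounded and has mean zero, then $\int qB/(1+g)=-\int qBg/(1+g)$. Apply this to $B=A$ and $B=\partial_iA$, and bound the fluctuations by the processes in (5). We get

$$
|S|\le C\big(mH_{XY}+\Xi\sqrt{mH_{XY}}\big),\quad
|S'|\le C\big(nH_X+\Xi\sqrt{nH_X}\big),\quad
|T_i|\le C\big(R+\Xi\sqrt R\big).\tag{14}
$$

Consider the affine functions $v_i$, $2k\cdot v-s$ and $2l\cdot v-t$ that define $\mathcal P_U$. Let $\Sigma$ consist of those functions $\sigma$ for which $\sigma(v^*)$ is not identically zero in $(s,t)$. A nonzero linear function that is nonnegative on an open sector is positive there. Thus $\sigma(v^*)\to\infty$ for every $\sigma\in\Sigma$.

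Comparing coefficients of $s$ gives the following implications:

- If $v_i^{(1)}\ne0$, then $v_i\in\Sigma$.
- If $2k\cdot v^{(1)}\ne1$, then $2k\cdot v-s\in\Sigma$.
- If $l\cdot v^{(1)}\ne0$, then $2l\cdot v-t\in\Sigma$.

Together with (14), they imply

$$
|D(\chi_Ue^L)-\chi_USe^L|\le C\Xi(1+R)e^L\sum_{\sigma\in\Sigma}\min\{1,e^{-\sigma(v)/2}\}.\tag{15}
$$

**Step 4: the remainder.** Put $\tilde R(v)=e^{s-2k\cdot v}+e^{t-2l\cdot v}$, so that $1+\tilde R\asymp1+R$. For a small fixed $c>0$, let

$$
\Psi(v)=h\cdot v+c\tilde R(v),
$$

and let $\rho$ be the probability on $\{v\ge0\}$ proportional to $e^{-\Psi}$. By (9), its normalizing constant is of order $\nu_U\le CV$. We claim that every $\sigma\in\Sigma$ tends to infinity in $\rho$-probability.

The function $\Psi$ is convex, and $\Psi(v^*)\le\Lambda_U+2c$. The second inequality in (9) gives $\Psi\ge\Lambda_U-C$ everywhere. For $0<\beta<1$, the contraction $v\mapsto(1-\beta)v+\beta v^*$ therefore increases $\Psi$ by at most $C\beta$. Its Jacobian is $(1-\beta)^d$. Applying it to $\{\sigma\ge-\tau\}$ with $\tau>0$ gives

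$$
\rho\{\sigma\ge\beta\sigma(v^*)-\tau\}\ge(1-\beta)^de^{-C\beta}\rho\{\sigma\ge-\tau\}.
$$

The event $\sigma<-\tau$ implies $\tilde R>e^\tau$. By (9), its probability tends to zero as $\tau\to\infty$, uniformly in $m$. Letting $m\to\infty$, then $\beta\to0$ and $\tau\to\infty$, proves the claim.

By (7) and the claim, the integral of (15) against $u^{h-1}du$, divided by $Z$, is at most $\Xi e^{2\Xi^2}o(1)$. The nondominant charts contribute at most $\Xi e^{2\Xi^2}o(1)$ to $\langle1+|S|\rangle$, by (7), (8) and the chartwise bounds that led to (11). Summing (13) over the dominant charts now gives $\langle S\rangle\to-2\alpha(\gamma)$ in probability. Equations (12) and (14) give $|\langle S\rangle|\le C\Xi^2$, so the expectation also converges.

For $n=0$, use the ray $t=0$ in place of the sector and take $v^*=sv^{(1)}$. The same argument gives $mG_{XY}\to\Lambda(1,0)$. This equals $\Lambda(1,1)$ because $k\le l$. **(End of Proof)**

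### Proof of Theorem 6

A posterior concentrated on wrong parameters might still have a correct average. The next lemma excludes this possibility.

**Lemma 8.** *For all $m\ge1$ and $n\ge0$,*

$$
E\langle H_{XY}\rangle_{m+1,n}-\frac C{\sqrt m}\le G_{XY}(m,n)\le E\langle H_{XY}\rangle_{m,n}.
$$

**Proof:** The upper bound is Jensen's inequality. Let $f(w)$ be the likelihood ratio of observation $m+1$. By (6) and exchangeability,

$$
E\langle H_{XY}\rangle_{m+1,n}-\frac C{\sqrt m}\le-E\langle\ln f\rangle_{m+1,n}
=-E\frac{\langle f\ln f\rangle_{m,n}}{\langle f\rangle_{m,n}} .
$$

Convexity of $f\ln f$ bounds the last expression by $-E\ln\langle f\rangle_{m,n}=G_{XY}(m,n)$. **(End of Proof)**

For a small neighborhood $\mathcal N$ of $w\in W_X$, equations (1) and (6) give

$$
ce^{-\Xi}r_n(w)\le\int_{\mathcal N}e^{L_X}\varphi\le Ce^{\Xi^2}r_n(w).\tag{16}
$$

On a compact set disjoint from $W_X$, the integral is at most $e^{\Xi^2-cn}$. Moreover, $L_{XY}=-mH_{XY}+O(\Xi\sqrt m)$ uniformly on $W$.

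**Part (i).** Let $\kappa>0$, and let $\mathcal M$ be the compact set of minimizers in $J(\kappa)$. A small neighborhood of one minimizer gives

$$
Z\ge\exp\{-mJ(\kappa)-m\epsilon-o_p(m)\}
$$

for any $\epsilon>0$.

Fix an open set containing $\mathcal M$. On the part of $W_X$ outside it, lower semicontinuity gives $H_{XY}+\kappa\lambda\ge J(\kappa)+3\epsilon$ for some $\epsilon>0$. Cover this part by finitely many neighborhoods that satisfy (16) and on which $H_{XY}$ varies by at most $\epsilon$. The complement of the open set then contributes at most $\exp\{-mJ(\kappa)-2m\epsilon+o_p(m)\}$ to $Z$. Thus the posterior concentrates around $\mathcal M\subset W_X$, and $G_X\to0$.

If $\kappa<\kappa_c$, then $\mathcal M\subset W_{XY}$. If $\kappa>\kappa_c$, then $J(\kappa)<\kappa\lambda_0$, so $\mathcal M$ is disjoint from $W_{XY}$. If $J$ is differentiable at $\kappa$, every $w\in\mathcal M$ has $\lambda(w)=J'(\kappa)$ and $H_{XY}(w)=J(\kappa)-\kappa J'(\kappa)$. Lemma 8 proves the three assertions.

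For $\kappa=0$, a neighborhood of a point of $W_{XY}$ gives $Z\ge e^{-m\epsilon-o_p(m)}$. The set $\{H_{XY}\ge2\epsilon\}$ contributes at most $e^{-2m\epsilon+o_p(m)}$. Hence $G\to0$.

**Part (ii).** Suppose $w\in W_{XY}\cap W_e$. By compactness, the upper bound in (16) holds with $W$ in place of $\mathcal N$. Use the lower bound on a neighborhood of $w$ where $H_{XY}\le\epsilon$. Then, for every $n$,

$$
\langle\mathbf 1\{H_{XY}\ge2\epsilon\}\rangle\le C_\epsilon\exp\{-m\epsilon+C\Xi\sqrt m+2\Xi^2\}.
$$

The tail bound for $\Xi$ and Lemma 8 give uniform consistency.

Suppose instead that the two sets are disjoint. Fix $m$ and let $n\to\infty$. The labeled likelihood ratio is bounded above and below. By (16), the posterior concentrates around $W_e$, and $G_X\to0$. Lemma 8 gives

$$
\liminf_{n\to\infty}G(m,n)\ge\min_{W_e}H_{XY}-\frac C{\sqrt m}.
$$

The minimum is positive, so uniform consistency fails. **(End of Proof)**

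## Appendix B

This appendix proves Theorem 7. We first separate the clusters and then calculate the prior mass of each arrangement.

### Separation of the Clusters

**Lemma 9.** *Let $B_1,\dots,B_r$ be disjoint compact rectangles of normal parameters. Let $\Delta_j$ be a linear combination of a fixed number of normal densities with parameters in $B_j$. With $\mathcal H=L^2(\mathbb R,e^{|x|}dx)$,*

$$
\sum_j\|\Delta_j\|_{\mathcal H}\le C\Big\|\sum_j\Delta_j\Big\|_{L^2(I)} .
$$

**Proof:** To describe the directions $\Delta_j/\|\Delta_j\|_{\mathcal H}$, we may restrict the coefficients to $[-1,1]$. Then $\Delta_j$ is an analytic $\mathcal H$-valued function on a compact box. Resolve the singularities of its squared norm. As in (4), $\Delta_j=u^kA(u)$ in each chart, where $A$ is continuous and nowhere zero.

Each value $A(u)$ is a multiple of a partial derivative of $\Delta_j$ in $u$. It is therefore a finite sum of polynomials times normal densities with parameters in $B_j$. Thus all directions lie in a compact set $\mathcal S_j$ of unit vectors of this form.

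Normal densities with distinct parameters are linearly independent over the polynomials, and they are analytic in $x$. Consequently, no convex combination of one element from each $\mathcal S_j$ vanishes on $I$. By compactness, the $L^2(I)$ norms of these combinations have a positive minimum. **(End of Proof)**

Work in a small neighborhood of $w_0\in W_{XY}$, and group the four components by their parameters at $w_0$. Suppose $H_X\le\delta^2$. We apply Lemma 9 to $p(x|w)-q(x)$ and use the fact that moments are bounded functionals on $\mathcal H$. The sum of the zeroth moments shows that the normalizing constants of $p$ and $q$ differ by $O(\delta)$. The mass of each group is then within $O(\delta)$ of its true value.

Consider the group at a true parameter $b^*=(\mu^*,\sigma^{*2})$. Let $\omega_i$ be its weights, normalized to have sum one, and put

$$
\xi_i=\mu_i-\mu^*,\qquad \zeta_i=\xi_i^2+\sigma_i^2-\sigma^{*2}.
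$$

This change of variables has Jacobian one. The first four Hermite moments of the group are

$$
M_1=\sum\omega_i\xi_i,\quad M_2=\sum\omega_i\zeta_i,\quad
M_3=\sum\omega_i(3\xi_i\zeta_i-2\xi_i^3),\quad M_4=\sum\omega_i(3\zeta_i^2-2\xi_i^4).
$$

They are the coefficients of $z^j/j!$ in $\sum\omega_i\exp\{\xi_iz+(\zeta_i-\xi_i^2)z^2/2\}$. Such moment polynomials are standard for overfitted normal mixtures [7, 8]. They vanish for the true component, so Lemma 9 gives

$$
|M_j|\le C\delta\qquad(1\le j\le4).\tag{17}
$$

Conversely, Taylor expansion and the heat equation $2\partial_{\sigma^2}N=\partial_\mu^2N$ give

$$
\sup_{x\in I}\Big|\sum\omega_iN(x|b_i)-N(x|b^*)\Big|
\le C\Big\{|M_1|+|M_2|+|M_3|+\sum\omega_i(\xi_i^4+\zeta_i^2)\Big\}.\tag{18}
$$

### Upper Bound on the Volume of One Group

**Lemma 10.** *Fix positive weights and a small $\delta>0$. The Lebesgue volume of the component parameters satisfying (17) is at most $C\delta^2$ times*

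$$
1,\qquad \frac{\delta\ln(1/\delta)}{\omega_1\omega_2},\qquad
\frac{\delta^{7/4}\ln\{1/(\omega_3\delta)\}}{\omega_1\omega_2\,\omega_3^{3/4}}
$$

*for a group of one, two and three components, respectively. In the last case we assume $\omega_3\le1/2$.*

**Proof:** Use the inner product $(\xi,\zeta)=\sum\omega_i\xi_i\zeta_i$ and its norm $|\cdot|$. Split each of $\xi$ and $\zeta$ into its mean and its centered part, and take orthonormal coordinates. The Jacobian contributes $(\prod\omega_i)^{-1}$, and the two means contribute $O(\delta^2)$. This settles the case of one component.

Centering changes $M_3$ and $M_4$ by $O(\delta)$. From now on, $\xi$ and $\zeta$ denote the centered vectors, which are bounded. With $Q=\sum\omega_i\xi_i^4$, they satisfy

$$
\Big|3(\xi,\zeta)-2\sum\omega_i\xi_i^3\Big|\le C\delta,\qquad \big|3|\zeta|^2-2Q\big|\le C\delta.\tag{19}
$$

For two components, the centered space is a line. The first condition restricts $\zeta$ to length $C\min\{1,\delta/|\xi|\}$. Integration over $\xi$ gives $C\delta\ln(1/\delta)$.

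For three components, fix $\xi\ne0$. The conditions (19) describe the intersection of a strip and an annulus in the $\zeta$-plane. The strip has width $O(\delta/|\xi|)$. By the Cauchy-Schwarz inequality, the squared distance from its center line to the origin is at most $4Q/9$. The squared radius of the annulus is $2Q/3+O(\delta)$. We claim that the intersection has area at most

$$
\frac{C\delta^2}{|\xi|\sqrt{Q+\delta}} .\tag{20}
$$

Take a large constant $C'$ and a small constant $c'$. There are three cases.

- If $Q\le C'\delta$, the annulus has diameter $O(\sqrt\delta)$. Multiplying by the width of the strip gives (20).
- If $Q>C'\delta$ and $\delta/|\xi|\le c'\sqrt Q$, the squared coordinate across the strip is at most $Q/2$. The other coordinate is then confined to a set of length $O(\delta/\sqrt Q)$, which gives (20).
- Otherwise, the whole annulus has area $O(\delta)$, which is bounded by (20).

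On the centered plane, the functional $\sqrt{\omega_3}\,\xi_3$ has norm $\sqrt{1-\omega_3}$. Choose orthonormal coordinates $(z_1,z_2)$ for $\xi$, with $z_2$ along this functional. Then $Q\ge\omega_3\xi_3^4\ge z_2^4/(4\omega_3)$. Integrating (20) first over $z_1$ gives at most

$$
C\delta^2\int\frac{1+\big|\ln|z_2|\big|}{\sqrt{z_2^4/\omega_3+\delta}}\,dz_2
\le C\delta^{7/4}\omega_3^{1/4}\ln\frac1{\omega_3\delta}.
$$

Including the Jacobian and the two means proves the last bound. **(End of Proof)**

### Lower Bound for the Arrangement with Three Components

**Lemma 11.** *Consider either case of Example 2. For $\delta\le\epsilon$ and sufficiently small $\epsilon$, there is a set of prior mass at least $c\delta^{27/4}\epsilon^{\eta-3/4}$ on which $H_X\le C\delta^2$. For pure clusters, $H_{XY}\le C\epsilon^2$ also holds on this set.*

**Proof:** Take $1-a_1\in[\epsilon/2,\epsilon]$ and $a_2\in[1/3,2/3]$. Take $b_{11}$ within $\delta$ of $b_1^*$, and $\pi_1a_1$ within $\delta$ of the true mass of that cluster. These choices have prior mass of order $\epsilon^\eta\delta^3$.

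Place the other three components near $b_2^*$. Number those of class 2 by 1 and 2, and the remaining one by 3. Then $\omega_1,\omega_2\asymp1$ and $\omega_3\asymp\epsilon$. Choose

$$
\delta^{1/4}\le\xi_2\le2\delta^{1/4},\qquad |\xi_3|\le c(\delta/\epsilon)^{1/4},\qquad |\zeta_3|\le c(\delta/\epsilon)^{1/2},
$$

and choose $\xi_1$ so that $|M_1|\le\delta$. The volume of these choices is of order $\delta^2\epsilon^{-3/4}$. Since $\omega_3\xi_3=O(\epsilon^{3/4}\delta^{1/4})$, the value $\xi_1$ is negative and has order $\delta^{1/4}$.

The affine map $(\zeta_1,\zeta_2)\mapsto(M_2,M_3)$ has determinant $3\omega_1\omega_2(\xi_2-\xi_1)\asymp\delta^{1/4}$. Its constant terms are $O(\delta^{1/2})$ and $O(\delta^{3/4})$. Hence the set $\{|M_2|,|M_3|\le\delta\}$ has area of order $\delta^{7/4}$, and $\zeta_1,\zeta_2=O(\delta^{1/2})$ on it.

The product of the three factors is $\delta^{27/4}\epsilon^{\eta-3/4}$. Equation (18) gives $H_X\le C\delta^2$. For pure clusters, the density of class 1 has error $O(\epsilon)$. Subtracting it from the marginal density gives the same bound for class 2. **(End of Proof)**

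### Proof of Theorem 7

**Part (i).** We estimate $\Phi\{H_{XY}\le\epsilon^2,\ H_X\le\delta^2\}$ for small $\delta\le\epsilon$. By compactness, finitely many small neighborhoods of points $w_0\in W_{XY}$ cover this set.

At $w_0$, class $y$ has a component at $b_y^*$ with mixing ratio at least $1/2$. Call its other component the *spare*. The spare is *at home* if its parameter at $w_0$ is $b_y^*$. It is *visiting* if that parameter is $b_{3-y}^*$, and *away* otherwise. Lemma 9, applied to the marginal density, bounds the weight of an away spare by $C\delta$. Applied to a single class, it bounds the weight of a visiting spare by $C\epsilon$.

Integrate first over the component parameters, then over $\pi_1$, and finally over the mixing ratios. The mass of the first group restricts $\pi_1$ to length $O(\delta)$. Together with the two factors $\delta^2$ in Lemma 10, this gives a common factor $\delta^5$. The prior density of a spare weight $\omega$ is of order $\omega^{\eta-1}$. Since $\eta>1$, the remaining factors have the following bounds, up to powers of $\ln(1/\delta)$.

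| Arrangement | Factor |
|---|---|
| An away spare | $\delta^\eta\le\delta$ |
| A spare at home in a group of two | $\delta$ |
| A visiting spare in a group of two | $\delta\epsilon^{\eta-1}$ |
| Both spares in a group of three | $\delta^{7/4}\epsilon^{\eta-3/4}$ |

In the last row, one spare is at home and the visiting one has weight $\omega_3$. Note that $\delta^2\epsilon^{\eta-1}\le\delta^{7/4}\epsilon^{\eta-3/4}$. Up to logarithmic factors, the prior mass in a neighborhood is therefore at most

$$
\delta^7\ \text{ if no spare is visiting},\qquad
\delta^{27/4}\epsilon^{\eta-3/4}\ \text{ otherwise}.\tag{21}
$$

Lemma 11 attains the second order. To attain the first, keep both spares at home and take $a_y\in[1/3,2/3]$ and $|\pi_1-\pi_1^*|\le\delta$. In each group, require $|\xi_i|,|\zeta_i|\le\sqrt\delta$ and $|M_1|,|M_2|\le\delta$. This set has prior mass of order $\delta^7$, and (18) gives $H_{XY}\le C\delta^2$ on it.

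Substituting $\epsilon=e^{-\tau s/2}$ and $\delta=e^{-\tau t/2}$ in (2) proves (i).

**Part (ii).** The event $\Xi>(\ln m)^{2/3}$ has probability smaller than any power of $1/m$. Outside it, (12) shows that the posterior mass of $\{R>\ln^2m\}$ is also smaller than any such power. Moreover, (7) and the lower bound of order $\delta^7$ give $Z\ge n^{-7/2}m^{-o(1)}$ there.

For large $m$, the set $\{R\le\ln^2m\}$ is covered by the neighborhoods in part (i). Let $T$ be its part in neighborhoods with a visiting spare. By (21),

$$
\Phi(T)\le n^{-27/8}m^{-\gamma_0/8+o(1)}.
$$

Since $E[e^{L(w)}]=1$ for every $w$, Fubini's theorem and the lower bound on $Z$ give

$$
E\langle\mathbf 1_T\rangle\le n^{1/8}m^{-\gamma_0/8+o(1)}.
$$

On $T$, we have $H_{XY}\le(\ln^2m)/m$. In a neighborhood without a visiting spare, the group at $b_y^*$ contains only class $y$. Lemma 9 then gives $H_{XY}\le CH_X$, which is at most $C(\ln^2m)/n$ when $R\le\ln^2m$. Consequently,

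$$
G\le E\langle H_{XY}\rangle\le m^{o(1)}\big(n^{-1}+n^{1/8}m^{-1-\gamma_0/8}\big),
$$

which is (ii).

**Part (iii).** For mixed clusters, every point of $W_{XY}$ has two groups of two components, with all weights positive. Near such a point, the mass condition restricts $a_1$ to length $O(\delta)$. Lemma 10 then bounds the prior mass of $\{H_X\le\delta^2\}$ by $C\delta^7\ln^2(1/\delta)$. Thus $\lambda_0\ge7/2$.

Lemma 11 with fixed $\epsilon$ gives $\Phi\{H_X\le C\delta^2\}\ge c\delta^{27/4}$. By (1) and compactness, some $w\in W_X$ has $\lambda(w)\le27/8<\lambda_0$. Hence $\kappa_c<\infty$, and Theorem 6 applies. **(End of Proof)**

## Appendix C

### Proof of Theorem 5

If the $\eta_j$ are rational, the linear programs in (10) have rational coefficients. This proves the first assertion.

For the converse, take polynomials $f_1,\dots,f_r$ and $f'_1,\dots,f'_{r'}$ on a cube with a common zero. Let $q$ be uniform on $x\in\{\pm1\}^{r+r'}$ and $y\in\{\pm1\}$. For a small $c>0$, define

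$$
p(x,y|w)=q(x,y)\Big\{1+c\sum_ix_if_i(w)+cy\sum_ix_{r+i}f'_i(w)\Big\}.
$$

If some $f_i$ is nonzero, this model with the uniform prior satisfies (A1) and (A2). Its divergences satisfy

$$
H_X\asymp\sum_if_i^2,\qquad H_{XY}\asymp\sum_if_i^2+\sum_i(f'_i)^2 .
$$

By (2), joining lists of polynomials in disjoint sets of variables adds their functions $\Lambda$.

Take integers $1\le j\le j_1<j_2$. On $(u,v)\in[0,1]^2$, use the lists

$$
f=\big(u^{j_1}(1-u)^{j_1},\ (1-u)^{j_1}v^{j_1},\ u^{j_1}v^{j_2}\big),\qquad f'=\big(u^{j_1}v^j\big).
$$

We allow $j_2=\infty$ by omitting the third polynomial. For $u\le1/2$, both divergences have order $u^{2j_1}+v^{2j_1}$. For $u\ge1/2$,

$$
H_X\asymp(1-u)^{2j_1}+v^{2j_2},\qquad H_{XY}\asymp(1-u)^{2j_1}+v^{2j}.
$$

Therefore, for $t\ge s$,

$$
\Lambda(s,t)=\frac t{2j_1}+\min\Big\{\frac t{2j_1},\ \max\Big(\frac s{2j},\frac t{2j_2}\Big)\Big\}.
$$

The corresponding $\alpha$ equals $1/(2j)$ on $(j_1/j,\ j_2/j)$ and is zero outside the closure of this interval.

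Let $j$ be a common denominator of the values and jump points of the given step function. That function is a finite sum of the functions just constructed, so joining their lists gives the required model. The zero function is obtained from the single polynomial $f_1=u$. **(End of Proof)**

## References

[1] M. F. Atiyah. Resolution of singularities and division of distributions. *Communications on Pure and Applied Mathematics*, 23, 1970.

[2] V. Castelli and T. M. Cover. The relative value of labeled and unlabeled samples in pattern recognition with an unknown mixing parameter. *IEEE Transactions on Information Theory*, 42, 1996.

[3] F. G. Cozman, I. Cohen, and M. C. Cirelo. Semi-supervised learning of mixture models. In *Proceedings of ICML*, 2003.

[4] J. V. Dillon, K. Balasubramanian, and G. Lebanon. Asymptotic analysis of generative semi-supervised learning. In *Proceedings of ICML*, 2010. arXiv:1003.0024.

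[5] T. Hastie and R. Tibshirani. Discriminant analysis by Gaussian mixtures. *Journal of the Royal Statistical Society, Series B*, 58, 1996.

[6] H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero. *Annals of Mathematics*, 79, 1964.

[7] N. Ho and X. Nguyen. Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Annals of Statistics*, 44, 2016.

[8] H. Kasahara and K. Shimotsu. Testing the number of components in normal mixture regression models. *Journal of the American Statistical Association*, 110, 2015.

[9] A. Libgober and M. Mustață. Sequences of LCT-polytopes. *Mathematical Research Letters*, 18, 2011.

[10] S. Lin. Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals. *Journal of Algebraic Statistics*, 8, 2017.

[11] K. Nigam, A. K. McCallum, S. Thrun, and T. Mitchell. Text classification from labeled and unlabeled documents using EM. *Machine Learning*, 39, 2000.

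[12] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[13] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[14] S. Watanabe. Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. *Journal of Machine Learning Research*, 11, 2010.

[15] K. Yamazaki. Asymptotic accuracy of Bayes estimation for latent variables with redundancy. arXiv:1205.3234, 2012.

[16] K. Yamazaki. Accuracy of latent-variable estimation in Bayesian semi-supervised learning. arXiv:1308.2029, 2013.

[17] T. Yang and C. E. Priebe. The effect of model misspecification on semi-supervised classification. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 33, 2011.

[18] T. Zhang and F. J. Oles. A probability analysis on the value of unlabeled data for classification problems. In *Proceedings of ICML*, 2000.

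[19] J. Zhu. Semi-supervised learning: the case when unlabeled data is equally useful. In *Proceedings of UAI*, 2020. arXiv:2005.11018.
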